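# THE SHERALI–ADAMS RANK OF THE STEINER TRAVELING SALESMAN RELAXATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baïou and Mahjoub showed that a cut formulation with edge and node variables describes the polytope of cycles through a root in series-parallel graphs. We ask how many Sherali–Adams levels make that formulation exact on an arbitrary simple graph. Let $\rho$ be the largest number of rungs of a circular or Möbius ladder minor of the graph. We prove that a number of levels polynomial in $\rho$ suffices for every root, and that some root needs at least $\lfloor\rho/2\rfloor-2$ levels. Hence the rank is bounded on a minor-closed class if and only if the class omits a circular ladder and a Möbius ladder. The same characterization holds for the subtour relaxation of the traveling salesman problem.

**Key words.** Steiner traveling salesman problem, Sherali–Adams hierarchy, graph minors

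**AMS subject classifications.** 05C83, 90C27, 90C57

## 1. Introduction.

Let $G=(V,E)$ be a graph with a root $r\in V$. An *$r$-tour* is a simple cycle through $r$, or the node $r$ alone. The convex hull of the edge and node incidence vectors of the $r$-tours is denoted by $r$-TSP$(G)$. For $T\subseteq V$, the convex hull of the edge incidence vectors of the cycles containing $T$ is denoted by StSP$(G,T)$. For $T=V$ this is the traveling salesman polytope TSP$(G)$.

Baïou and Mahjoub [2] introduced a relaxation of $r$-TSP$(G)$ by degree and cut constraints, and proved that it is exact on series-parallel graphs. On other graphs its weakness can be measured by its *rank*, the first level at which the hierarchy of Sherali and Adams [18] reaches $r$-TSP$(G)$. We determine the largest rank over all roots, up to a polynomial, for every simple graph. It is governed by the circular and Möbius ladder minors of the graph. In particular, a constant level suffices for treewidth three, while treewidth four can require a level linear in the number of nodes.

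Complete descriptions of related polytopes are known for several classes. Cornuéjols, Naddef, and Pulleyblank [11] treat TSP$(G)$ for Halin graphs, and Borne et al. [6] treat unrooted cycles in series-parallel graphs. Fonlupt and Naddef [13] give the excluded minors for exactness of the cut relaxation of the graphical problem.

Lower bounds for strengthenings of the subtour relaxation have been studied on complete graphs. Chvátal, Cook, and Hartmann [9] prove a linear lower bound on its Chvátal rank, and Cook and Dash [10] do so for the Lovász–Schrijver operators; see also Cheung [8]. The main point of the present paper is the upper bound, which shows that the two ladders are the only cause of large rank.

For problems with local constraints, bounded treewidth implies bounded Sherali–Adams rank, as shown by Bienstock and Özbay [3] and by Wainwright and Jordan [19]. We use the same device of gluing distributions along a tree. For tours this is not enough, because the edges used at a separator do not reveal how the paths behind it are paired. We recover the pairing by inspecting few nodes. The method adapts the passage from certificates to decision trees of Blum and Impagliazzo [5], with a rank argument over GF(2) in place of their intersection argument. Extracting a ladder by the theorems of Menger and Erdős–Szekeres follows Huynh et al. [14]. The two ladders also occur among the unavoidable minors of Oporowski, Oxley, and Thomas [16].

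Section 2 states the main theorem and proves the lower bound. Section 3 contains the graph theory, and section 4 proves the upper bound. Section 5 treats StSP$(G,T)$ and TSP$(G)$. We end this section with notation.

Graphs are finite and simple, and disjoint paths are node-disjoint. For $U\subseteq V$, we write $G(U)$ for the induced subgraph, $E(U)$ for its edges, and $\delta(U)$ for the cut. We put $E_U=E(U)\cup\delta(U)$, and $N(U)$ is the set of neighbors of $U$ outside $U$.

A *ladder* with $k$ rungs consists of disjoint paths $a_1\dots a_k$ and $b_1\dots b_k$, the *rails*, and the edges $a_ib_i$, the *rungs*. For $k\ge3$, adding $a_ka_1,b_kb_1$ gives the *circular ladder*, and adding $a_kb_1,b_ka_1$ gives the *Möbius ladder*. A *$k$-ring* is a subdivision of either graph. Let $\rho(G)$ be the largest $k$ such that $G$ contains a $k$-ring, with $\rho(G)=2$ if there is none. Both graphs are cubic, so minors give the same number.

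## 2. The rank of $H(G,r)$.

Let $H(G,r)$ be the relaxation of [2] with $y(r)$ fixed to 1:

$$
\begin{array}{lll}
(1)& x(\delta(S))\ge 2y(v) & \text{for all } v\in S\subseteq V\setminus\{r\},\\
(2)& x(\delta(v))=2y(v) & \text{for all } v\in V\setminus\{r\},\\
(3)& x(\delta(r))\le 2,\quad y(r)=1,\\
(4)& 0\le x(e)\le y(v)\le1 & \text{for all } v\in V,\ e\in\delta(v).
\end{array}
$$

We use the hierarchy in its probabilistic form. A *solution of level $\ell$* gives a distribution on the 0–1 assignments to each set of at most $\ell+1$ variables. These distributions have consistent marginals. Moreover, given any assignment of positive probability to at most $\ell$ variables, the vector of conditional expectations lies in $H(G,r)$.

The *point* of the solution is its vector of expectations. The rank $\operatorname{rk}(G,r)$ is the least $\ell$ for which the point of every solution of level $\ell$ lies in $r$-TSP$(G)$. Thus [2] shows that series-parallel graphs have rank 0.

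**THEOREM 1.** *There is an absolute constant $\kappa$ such that, for every graph $G$,*
$$\lfloor\rho(G)/2\rfloor-2\ \le\ \max_{r\in V}\operatorname{rk}(G,r)\ \le\ \kappa\,\rho(G)^{38}.$$

For the lower bound we embed in a ring the usual solution violating a clique inequality (see [15]).

**LEMMA 2.** *If $r$ is a branch node of a $2m$-ring in $G$ and $m\ge3$, then $\operatorname{rk}(G,r)\ge m-2$.*

*Proof.* For $i=1,\dots,m$, let *square $i$* consist of rungs $2i-1$ and $2i$ and the two rail segments between them. For $J\subseteq\{1,\dots,m\}$, start with the ring without its rungs, and replace the rail segments of each square $i\in J$ by its two rungs. Call the result $Z_J$. It covers all branch nodes, and it consists of $|J|$ cycles if $J\ne\emptyset$.

There is an injective affine map $z$ sending $\chi^J$ to the incidence vector of $Z_J$. Each coordinate of $z(g)$ is $0$, $1$, $g_i$, or $1-g_i$ for some $i$.

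Clearly $z(g)\in H(G,r)$ if $g$ is a unit vector. The same holds for $g=\frac12\chi^{\{i,j,l\}}$ with $i,j,l$ distinct. Here $z(g)$ is the average of $Z_{\{i\}}$ and $Z_{\{j,l\}}$, so we need only check a constraint (1) violated by $Z_{\{j,l\}}$. Its set $S$ contains one cycle of $Z_{\{j,l\}}$ and avoids the other. The four rail segments of squares $j$ and $l$ join these cycles and belong to $Z_{\{i\}}$. Hence $x(\delta(S))\ge2$.

If $|I|=n\ge3$, then $\frac1n\le\frac1{n-1}\le\frac3{2n}$. Averaging the vectors above therefore gives
$$z\big(\chi^I/(n-1)\big)\in H(G,r).\tag{5}$$

On any set of at most $m-2$ coordinates of $g$, give each unit vector probability $1/(m-1)$, and give the remaining probability to zero. These distributions are consistent. Condition on at most $m-3$ coordinates. If one of them is 1, the conditional expectation is a unit vector. Otherwise it is $\chi^I/(|I|-1)$, where $I$ is the set of remaining coordinates. By (5), we obtain a solution of level $m-3$ whose point is $z(g^*)$, with $g_i^*=1/(m-1)$ for all $i$.

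Suppose that $z(g^*)$ is a convex combination of $r$-tours. Each of them lies in the ring and contains all rail segments outside the squares. It is therefore some $Z_J$, and $|J|\le1$. This contradicts $\sum_i g_i^*>1$. □

The next two lemmas prepare the upper bound.

**LEMMA 3.** *Fix $k\ge3$ and $\ell\ge0$. Suppose that the point of a solution of level $\ell$ lies in $r$-TSP$(G)$ whenever $\rho(G)<k$ and*
$$r \text{ has exactly two neighbors } s,t,\qquad st\in E,\qquad x(rs)=x(rt)=1.\tag{6}$$
*Then $\operatorname{rk}(G,r)\le\ell+2$ for all $G$ and $r$ with $\rho(G)<k$.*

*Proof.* Take a solution of level $\ell+2$. Conditioning on any variable other than $y(r)$ being 1 forces $x(\delta(r))=2$, by (4), (3), and (1) for $S=V\setminus\{r\}$. Thus, for every variable $\xi$,
$$\sum_{\{e,f\}\subseteq\delta(r)}\Pr[\xi=x(e)=x(f)=1]=\tfrac12\sum_{e\in\delta(r)}\Pr[\xi=x(e)=1].$$
The right side equals $\Pr[\xi=1]$ if $\xi\neq y(r)$, and is at most 1 if $\xi=y(r)$. So the point is a convex combination of the trivial tour and of the points obtained by conditioning on $x(rs)=x(rt)=1$, for pairs of neighbors $s,t$.

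Each conditioned solution has level $\ell$. Delete the other edges at $r$, which have value 0, and add $st$ with value 0 if it is missing. This does not increase $\rho$: a ring cannot contain both $r$ and $st$, and one containing $st$ can be rerouted through $r$. The hypothesis now applies. □

A *state* of a node $v$ is a subset of $\delta(v)$ of size 0 or 2. We identify the empty state with the event $y(v)=0$, and the state $\{e,f\}$ with the event $x(e)=x(f)=1$. A *view* $\sigma$ on $X\subseteq V$ assigns a state $\sigma(v)$ to each $v\in X$. It is *positive* if the conjunction of these events has positive probability. In that case $(x_\sigma,y_\sigma)$ denotes the conditional expectation.

**LEMMA 4.** *Consider a solution of level $2K+3$ satisfying (6), and views on at most $K$ nodes.*

(i) *The probabilities of the views on a set $X$ form a distribution, and these distributions have consistent marginals.*

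(ii) *If $\sigma$ is positive on $X$, $v\in X$, and $e\in\delta(v)$, then $x_\sigma(e)$ is 1 if $e\in\sigma(v)$ and 0 otherwise.*

(iii) *If $\sigma$ is positive on fewer than $K$ nodes and $e\in\delta(v)$, then $x_\sigma(e)$ is the probability, given $\sigma$, that the state of $v$ contains $e$.*

*Proof.* By (6), equation (2) also holds at $r$. Statement (ii) follows from (2) and (4).

Let $\alpha$ be an assignment to at most $2K$ variables. Conditioning on $\alpha$ and $x(e)=1$, with $e\in\delta(v)$, forces $x(\delta(v))=2$. Hence
$$\sum_{\{e,f\}\subseteq\delta(v)}\Pr[\alpha,\ x(e)=x(f)=1]=\tfrac12\sum_{e\in\delta(v)}\Pr[\alpha,\ x(e)=1]=\Pr[\alpha,\ y(v)=1].$$
So summing over all states of $v$ gives $\Pr[\alpha]$. Taking $\alpha=\sigma$ proves (i). Taking for $\alpha$ the conjunction of $\sigma$ and $x(e)=1$, and using (ii), proves (iii). □

In particular, restrictions of positive views are positive, and a positive view on fewer than $K$ nodes extends to a positive view on any one further node.

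## 3. Graphs without large rings.

Throughout this section and the next, $k\ge3$, the graph $G$ has no $k$-ring, and $r$ has exactly two neighbors $s,t$, which are adjacent. We need two known results.

**THEOREM 5** (Birmelé, Bondy, and Reed [4]). *A graph that does not have the circular ladder with $k$ rungs as a minor has treewidth $O(k^2)$.*

**THEOREM 6** ([7]; see also [12]). *Every graph has a tree decomposition in which adjacent parts share at most three nodes, and any two 4-element subsets of one part are joined by four disjoint paths of the graph.*

Theorem 6 is part of the statement that 4-lean tree decompositions exist. Fix such a decomposition of $G$; the word *part* will always refer to it. For each part $\Gamma$, every component of $G-\Gamma$ has at most three neighbors. Put $n_0=6k^2(k+2)+8$.

**LEMMA 7.** *Let $P,P'$ be disjoint paths whose ends all lie in one part $\Gamma$. Then there are fewer than $n_0^2$ disjoint paths between $P$ and $P'$.*

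*Proof.* Otherwise the Erdős–Szekeres theorem gives a subdivided ladder $L$ with $n_0$ rungs and with rails in $P$ and $P'$. Every rung meets $\Gamma$, because a component of $G-\Gamma$ meeting both $P$ and $P'$ would have four neighbors.

Let $\Lambda$ and $\Lambda'$ be the subladders spanned by the first four and the last four rungs. By Theorem 6, there are disjoint paths $Q_1,\dots,Q_4$ from $\Lambda$ to $\Lambda'$ with no inner node in $\Lambda\cup\Lambda'$. Divide the remaining rungs among $6k^2$ disjoint subladders, each spanned by $k+2$ consecutive rungs.

*Case 1. One of these subladders, $M$, is avoided by two of the $Q_i$.* Let $L_1$ be the subladder of $L$ from its first rung to the first rung of $M$. Let $L_2$ be the one from the last rung of $M$ to the last rung of $L$. The two paths contain disjoint $L_1$–$L_2$ paths with no inner node in $L$. Since $L_1$ and $L_2$ are 2-connected, these extend inside $L_1$ and $L_2$ to disjoint paths from the ends of the first rung of $M$ to the ends of its last rung. With the rails and the $k$ inner rungs of $M$, they form a $k$-ring.

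*Case 2. Each of these subladders meets at least three of the $Q_i$.* Then each contains a path joining two different $Q_i$ with no inner node on any $Q_i$. At least $k^2$ of these paths join the same pair, say $Q_1,Q_2$. By the Erdős–Szekeres theorem, $k$ of them occur along $Q_1$ and $Q_2$ in the same order or in opposite orders. They will be the rungs of a ring.

If the orders agree, join the ends of $Q_1,Q_2$ to those of $Q_3,Q_4$ by two disjoint paths in the 2-connected graph $\Lambda$, and do the same in $\Lambda'$. If the orders are opposite, join $Q_1$ to $Q_2$ by one path in $\Lambda$ and one in $\Lambda'$. Either way we obtain a $k$-ring.

Both cases contradict the assumption on $G$. □

We now build a rooted tree of node sets, called *regions*. Its root is $V$. Each region $U$ has a nonempty *core* $X_U\subseteq U$, and its children are the node sets of the components of $G(U\setminus X_U)$. The *bag* of $U$ is $B(U)=X_U\cup N(U)$.

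For a child $W$ of $U$ we have $N(W)\subseteq B(U)$. The set $E_U$ is partitioned into the sets $E_W$ of the children and the *own edges* of $U$, which have both ends in $B(U)$.

**LEMMA 8.** *The cores can be chosen so that $X_V=\{r,s,t\}$, each $N(U)$ lies in a part, and all bags have size at most $b=O(k^2)$.*

*Proof.* Let $w$ be the treewidth plus one, so that $w=O(k^2)$ by Theorem 5. We maintain that $N(U)$ lies in a part and has at most $8w+2$ nodes. This holds for the children of $V$, because the triangle $rst$ lies in a part.

Let $U\ne V$ be a region. Since $G(U)$ is connected, the Helly property of subtrees gives a part $\Gamma$ that contains $N(U)$ and meets $U$. By the separator property of treewidth [17], there is a set $Y$ of at most $w$ nodes such that each component of $G-Y$ contains at most half of $N(U)$.

Replace each node of $Y\setminus\Gamma$ by the neighbors of its component in $G-\Gamma$. This gives $Y'\subseteq\Gamma$ with $|Y'|\le3w$. Let $X_U$ consist of $Y'\cap U$ and one node of $\Gamma\cap U$.

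Every child $W$ then has $N(W)\subseteq\Gamma$. If $W$ meets $Y$, it lies in a component of $G-\Gamma$, since it avoids $Y'$. In that case $|N(W)|\le3$. Otherwise $W$ lies in a component of $G-Y$, and
$$|N(W)|\le|X_U|+|Y|+\tfrac12|N(U)|\le 8w+2.$$
Thus we may take $b=11w+3$. □

For a region $U\ne V$, let $\mathcal P(U)$ be the family of sets $F\subseteq E_U$ that form disjoint paths with all ends in $N(U)$. The empty set is allowed. The *pairing* of $F$ is the set of the pairs of ends of its paths. Let $\mathcal P(V)$ consist of the edge sets of the cycles through $r$. If $F\in\mathcal P(U)$ and $W$ is a child of $U$, then $F\cap E_W\in\mathcal P(W)$.

For $U\neq V$, a *link* of $F\in\mathcal P(U)$ is a path of $G(U)$ whose ends lie on different paths of $F$. Put $c=b^2n_0^2$. Lemmas 7 and 8 give
$$\text{every } F\in\mathcal P(U) \text{ has fewer than } c \text{ disjoint links.}\tag{7}$$

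To *query* a node $v$ is to ask for the set $F\cap\delta(v)$.

**LEMMA 9.** *For each region $U\ne V$, there is a deterministic adaptive procedure that finds the pairing of an unknown $F\in\mathcal P(U)$. It first queries $N(U)$, and stops if this reveals no end of a path. On any sequence of answers it makes at most $q=b+b^2c^2$ queries.*

*Proof.* We work in the graph $(U\cup N(U),E_U)$. Let $P$ be a path of some $F\in\mathcal P(U)$. By (7) and Menger's theorem, a set $Y\subseteq U$ with $|Y|<c$ meets all paths of $G(U)$ from $P$ to the other paths of $F$. Let $S$ consist of the nodes of $P$ and of the components of $G(U\setminus Y)$ that meet $P$. Then

- every edge of $F$ with an end in $S$ belongs to $P$, so $F\cap\delta(S)=\emptyset$;
- every edge of $\delta(S)$ has an end in $Y\cup N(U)$.

We call $(S,Y)$ a *certificate* for $P$ in $F$.

Querying $N(U)$ reveals all ends. For each pair $u,v$ of ends, perform rounds $i=1,\dots,c$. In round $i$, choose by a fixed rule some $F_i\in\mathcal P(U)$ that fits all answers so far and has a path with ends $u,v$. Take a certificate $(S_i,Y_i)$ for that path, and query $Y_i$. Reject the pair if in some round no $F_i$ exists, and accept it otherwise. Output the accepted pairs.

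The bound on the number of queries is clear. A true pair is accepted, since $F$ itself is always a candidate.

Suppose that $u,v$ is accepted although the path $P$ of $F$ starting at $u$ ends at $v'\ne v$. Let $(S,Y)$ be a certificate for $P$ in $F$, and put $D_i=F\triangle F_i$. All degrees in $D_i$ are even. No edge of $D_i$ meets $N(U)$, or any $Y_j$ with $j<i$. Hence
$$D_i\cap\delta(S_j)=\emptyset\quad(j<i).\tag{8}$$
Since $D_i\cap\delta(S)\subseteq F_i$, we also have
$$D_i\cap\delta(S)\cap\delta(S_j)=\emptyset\quad(j\le i).\tag{9}$$

Assign each edge of $D_i\cap\delta(S)$ to one of its ends in $Y$. Let $a_i\in\mathrm{GF}(2)^Y$ count, modulo 2, the edges assigned to each node. For $j\le i$,
$$\langle a_i,\chi^{S_j\cap Y}\rangle\equiv|D_i\cap\delta(S)\cap E(S_j)|\equiv|D_i\cap\delta(S_j)\cap E(S)|\pmod 2.$$
The first congruence follows from (9). The second follows from (9) and the fact that $|D_i\cap\delta(S\cap S_j)|$ is even.

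For $j<i$ the last number is 0, by (8). For $j=i$ it counts the edges of $P$ in $\delta(S_i)$. This count is odd, because $u\in S_i$ and $v'\notin S_i$.

The $c\times c$ matrix of these inner products is therefore triangular with unit diagonal. But its rank is at most $|Y|<c$, a contradiction. □

## 4. Proof of Theorem 1.

The lower bound is Lemma 2. For the upper bound, put
$$Q=b+(2b+1)q,\qquad K=(4bc+2)Q=O(k^{38}).$$
Fix a solution of level $2K+3$ satisfying (6). By Lemma 3, it is enough to show that its point lies in $r$-TSP$(G)$; one then takes $k=\rho(G)+1$ for the original graph. All views below have at most $K$ nodes.

A set $F\subseteq E_U$ *agrees* with a view $\sigma$ if $F\cap\delta(v)=\sigma(v)\cap E_U$ for every $v$ in the domain of $\sigma$. We run the procedure of $U$ on a view by answering the query $v$ with $\sigma(v)\cap E_U$.

A view is *complete at $U$* if its domain contains $B(U)$ and all nodes queried by the procedures of $U$ and of its children. (The root has no procedure.) At most $2b$ children make queries outside $B(U)$, so completeness involves at most $Q$ nodes.

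The resulting *label* of $U$ consists of the states on $B(U)$ and the outputs of these procedures. For $W\neq V$, the *trace* of $W$ consists of the states on $N(W)$ and the output for $W$. It is recorded both in the label of $W$ and in that of its parent.

A labeling of regions is *coherent* if every label comes from a positive view, and each parent and child record the same trace for the child. By Lemma 4, a label that comes from a positive view can always be continued coherently to the children, and hence to all descendants.

The *skeleton* of a label of $U$ is a multigraph on $B(U)$. It has the own edges of $U$ that occur in the states, and one edge for each pair output for a child.

**REMARK 10.** *Take a label of $U$ that comes from a positive view, and for each child $W$ a member of $\mathcal P(W)$ with the recorded trace. The union of these sets and of the own edges in the skeleton is a subdivision of the skeleton, isolated nodes being ignored.*

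Indeed, an inner node of a path chosen for $W$ either lies in $W$ or has both edges of its state in $E_W$. So it meets no other edge of the union.

Call $U$ *sound* if every positive view on at most $Q$ nodes that is complete at $U$ agrees with a member of $\mathcal P(U)$. By Lemma 9, the outputs in the label are then the pairings of that member and of its restrictions to the children.

**LEMMA 11.** *Suppose that $U$ and its descendants are sound and coherently labeled. Then the edges of $E_U$ occurring in the states form a member of $\mathcal P(U)$ that has all the recorded states (restricted to $E_U$) and pairings.*

*Proof.* By coherence, a node has the same state in all labels in which it occurs. By induction, the assertion holds for the children of $U$. Remark 10 then shows that our edge set is a subdivision of the skeleton at $U$.

By soundness, some member of $\mathcal P(U)$, with the recorded pairing if $U\ne V$, is a subdivision of the same skeleton. Being acyclic, the pairing of the ends, and being a single cycle through $r$ all depend only on the skeleton. □

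**LEMMA 12.** *Suppose that $U$ and its descendants are sound. If $\sigma$ is a positive view on at most $Q$ nodes, then the restriction of $x_\sigma$ to $E_U$ is a convex combination of members of $\mathcal P(U)$ that agree with $\sigma$.*

*Proof.* Condition on $\sigma$. For each region, making the queries needed for completeness defines a distribution on its labels, by Lemma 4(i). This distribution does not depend on the order in which the procedures are run. Running the procedure of $W$ first shows that $W$ and its parent induce the same distribution on the trace of $W$.

Draw the label of $U$. Then, going down the tree, draw each label conditionally on the trace recorded by the parent. The labeling is coherent, and each label has its own distribution. Lemma 11 yields a random member of $\mathcal P(U)$.

By Lemma 4(iii), this member contains each $e\in E_U$ with probability $x_\sigma(e)$. By Lemma 4(ii), it agrees with $\sigma$ with probability 1. □

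It remains to exclude subtours. The next proof searches for a violated constraint (1), keeping the states of few nodes at any one time.

**LEMMA 13.** *Every region is sound.*

*Proof.* Suppose that all proper descendants of $U$ are sound. Let $\sigma_0$ be a positive view on at most $Q$ nodes that is complete at $U$.

By Lemma 12, each child $W$ has a member of $\mathcal P(W)$ agreeing with $\sigma_0$. By Lemma 9 it has the recorded trace. Remark 10 combines these into a subset of $E_U$ that agrees with $\sigma_0$ and has degree 0 or 2 on $U$. This set belongs to $\mathcal P(U)$ unless the skeleton has a cycle avoiding $r$. Assume that it has one.

Any coherent extension of the label of $U$ to all its descendants gives, by Lemma 11 and Remark 10, a set $F\subseteq E_U$ with a cycle $D$ avoiding $r$. We will choose the extension so that a positive view isolates $D$.

For each child $U_1$ of $U$, give distinct colors to the paths of $F\cap E_{U_1}$. Links inside $U_1$ will mean links of $F\cap E_{U_1}$. Call a region $W\subseteq U_1$ *mixed* if $F\cap E_W$ has more than one color. As $G(W)$ is connected, this holds if and only if $W$ contains a link.

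The skeletons determine the colors from the top down. Thus whether $W$ is mixed is known once its proper ancestors are labeled. The colors of its own edges are known once $W$ is labeled too.

We maintain a positive *current view* and a set of *kept* regions. Initially the view is $\sigma_0$ and only $U$ is kept. Whenever a region receives a label, starting with $U$, we label its unmixed children and their descendants in any coherent way, without changing the current view. As long as a kept region has an unlabeled child $W_0$, we put $W=W_0$ and make the following *descent*.

1. Extend the current view by at most $Q$ nodes to a positive view complete at $W$. Give $W$ the resulting label.
2. Suppose that $W$ has exactly one mixed child $W'$, and that $W_0\setminus(W'\cup N(W'))$ contains no link. Restrict the view to the nodes needed for completeness at the kept regions and for running the procedure of $W'$. Replace $W$ by $W'$ and return to step 1.
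3. Otherwise declare $W$ kept and end the descent.

The test in step 2 depends only on labels already chosen, since all edges at the nodes concerned are own edges of labeled regions. The labeling remains coherent, because step 1 starts from a view containing the run that produced the recorded trace of $W$.

*Claim. At every moment, at most $4bc$ regions other than $U$ are kept.*

*Proof of the claim.* Complete the labeling coherently. At most $2b$ children of $U$ are mixed; fix one of them, $U_1$.

The mixed regions inside $U_1$ form a tree whose leaves are disjoint and each contain a link. By (7) this tree has fewer than $c$ leaves. So fewer than $c$ regions inside $U_1$ have two or more mixed children.

Now consider a descent from $W_0\subseteq U_1$ ending at a kept region $W$ with at most one mixed child. There is a link in $W_0$ outside the mixed children of $W$: either $W$ has none and is itself mixed, or the test in step 2 failed. The sets obtained in this way from different descents are disjoint. By (7) there are fewer than $c$ such descents. This proves the claim.

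The current view therefore never needs more than $(4bc+2)Q=K$ nodes, and the construction can be completed. Let $F$ and $D$ come from the final labeling. Let $X$ be the union of the bags of the kept regions, and let $\sigma$ be the final view restricted to $X$. Then $\sigma$ is positive and $F$ agrees with it.

Every link meets $X$. Suppose that some link does not. It lies in a mixed child of $U$, where a descent started. Choose a minimal region $W_0$ that contains the link and started a descent, and let $W$ be the end of that descent. By step 2, the link is not in $W_0\setminus(W\cup N(W))$. Since it avoids $B(W)$, it lies in a child of $W$. That child is mixed and started a descent, contrary to the choice of $W_0$.

Let $S$ consist of the nodes of $D$ and of the components of $G(U\setminus X)$ that meet $D$. Then $r\notin S$, and every edge of $\delta(S)$ has an end in $X$. Each of these components lies in a child of $U$ and contains no link. Hence every node of $S$ covered by $F$ lies on $D$, and $F\cap\delta(S)=\emptyset$.

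An edge of $\delta(S)$ outside $E_U$ has an end in $X$ that lies on $D$, and the state of that end consists of its two edges in $D$. Lemma 4(ii) now gives
$$x_\sigma(\delta(S))=0.$$
But $D$ contains a node $v\in B(U)$, and $y_\sigma(v)=1$. This violates (1). □

By Lemma 13, we may apply Lemma 12 to $U=V$ and the empty view. So $x$ is a convex combination of cycles through $r$. By (2) and (3), the same combination gives $y$. This proves Theorem 1. □

## 5. The polytopes StSP$(G,T)$ and TSP$(G)$.

Let $r\in T\subseteq V$ with $|T|\ge2$. As in [2], consider the face of $H(G,r)$ on which $y(v)=1$ for all $v\in T$. For $T=V$ it is the classical subtour relaxation of TSP$(G)$.

**COROLLARY 14.** *For every graph $G$ and every such $T$, this face has rank at most $\kappa\rho(G)^{38}$. From that level on, its Sherali–Adams relaxation projects onto* StSP$(G,T)$.

*Proof.* A solution for the face is also a solution for $H(G,r)$. By Theorem 1 its point is a convex combination of $r$-tours, and each of them must contain $T$. □

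**THEOREM 15.** *For a minor-closed class $\mathcal G$ of graphs, the following are equivalent.*

(i) *The ranks $\operatorname{rk}(G,r)$, for $G\in\mathcal G$ and $r\in V(G)$, are bounded.*

(ii) *The subtour relaxations of* TSP$(G)$, *for $G\in\mathcal G$, have bounded rank.*

(iii) *$\mathcal G$ omits some circular ladder and some Möbius ladder.*

*If these conditions fail, then for every multiple $n\ge12$ of four, $\mathcal G$ contains a graph on $n$ nodes for which both ranks are at least $n/4-2$.*

*Proof.* Condition (iii) bounds $\rho$ on $\mathcal G$. So it implies (i) and (ii), by Theorem 1 and Corollary 14.

If (iii) fails, then $\mathcal G$ contains all ladders of one of the two kinds. Apply Lemma 2 to the one with $n/2$ rungs. As nothing is subdivided, the solution constructed there has $y\equiv1$. It is therefore also a solution for the subtour relaxation. □

**COROLLARY 16.** *Both ranks are bounded by an absolute constant on graphs of treewidth at most three. Both can be linear in the number of nodes on planar cubic graphs of treewidth four.*

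*Proof.* The circular and Möbius ladders with five rungs have treewidth greater than three [1]. Circular ladders are planar and cubic, and have treewidth at most four. □

## 6. Concluding remarks.

We have shown that the rank of the formulation of [2], maximized over the root, is polynomially tied to the size of the largest ring. Since a $k$-ring contains $\lfloor k/2\rfloor$ disjoint cycles, the rank is also polynomially bounded in the maximum number of disjoint cycles.

No attempt was made to reduce the exponent 38. We do not know whether the rank is $O(\rho(G))$.

The upper bound passes to stronger hierarchies, such as that of Lasserre (see [15]). The proof of the lower bound does not, since it rests on a clique inequality. It remains open which minor-closed classes have bounded Lasserre rank.

## REFERENCES

[1] S. Arnborg, A. Proskurowski, and D. G. Corneil, *Forbidden minors characterization of partial 3-trees*, Discrete Math., 80 (1990), pp. 1–19.

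[2] M. Baïou and A. R. Mahjoub, *The Steiner traveling salesman polytope and related polyhedra*, SIAM J. Optim., 13 (2002), pp. 498–507.

[3] D. Bienstock and N. Özbay, *Tree-width and the Sherali–Adams operator*, Discrete Optim., 1 (2004), pp. 13–21.

[4] E. Birmelé, J. A. Bondy, and B. A. Reed, *Brambles, prisms and grids*, in Graph Theory in Paris, Birkhäuser, Basel, 2007, pp. 37–44.

[5] M. Blum and R. Impagliazzo, *Generic oracles and oracle classes*, in Proc. 28th IEEE FOCS, 1987, pp. 118–126.

[6] S. Borne, P. Fouilhoux, R. Grappe, M. Lacroix, and P. Pesneau, *Circuit and bond polytopes on series-parallel graphs*, Discrete Optim., 17 (2015), pp. 55–68.

[7] J. Carmesin, R. Diestel, M. Hamann, and F. Hundertmark, *$k$-blocks: A connectivity invariant for graphs*, SIAM J. Discrete Math., 28 (2014), pp. 1876–1891.

[8] K. K. H. Cheung, *On Lovász–Schrijver lift-and-project procedures on the Dantzig–Fulkerson–Johnson relaxation of the TSP*, SIAM J. Optim., 16 (2005), pp. 380–399.

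[9] V. Chvátal, W. Cook, and M. Hartmann, *On cutting-plane proofs in combinatorial optimization*, Linear Algebra Appl., 114/115 (1989), pp. 455–499.

[10] W. Cook and S. Dash, *On the matrix-cut rank of polyhedra*, Math. Oper. Res., 26 (2001), pp. 19–30.

[11] G. Cornuéjols, D. Naddef, and W. R. Pulleyblank, *Halin graphs and the traveling salesman problem*, Math. Program., 26 (1983), pp. 287–294.

[12] M. Cygan, P. Komosa, D. Lokshtanov, M. Pilipczuk, M. Pilipczuk, S. Saurabh, and M. Wahlström, *Randomized contractions meet lean decompositions*, ACM Trans. Algorithms, 17 (2021).

[13] J. Fonlupt and D. Naddef, *The traveling salesman problem in graphs with some excluded minors*, Math. Program., 53 (1992), pp. 147–172.

[14] T. Huynh, G. Joret, P. Micek, M. T. Seweryn, and P. Wollan, *Excluding a ladder*, Combinatorica, 42 (2022), pp. 405–432.

[15] M. Laurent, *A comparison of the Sherali–Adams, Lovász–Schrijver, and Lasserre relaxations for 0–1 programming*, Math. Oper. Res., 28 (2003), pp. 470–496.

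[16] B. Oporowski, J. Oxley, and R. Thomas, *Typical subgraphs of 3- and 4-connected graphs*, J. Combin. Theory Ser. B, 57 (1993), pp. 239–257.

[17] N. Robertson and P. D. Seymour, *Graph minors. II. Algorithmic aspects of tree-width*, J. Algorithms, 7 (1986), pp. 309–322.

[18] H. D. Sherali and W. P. Adams, *A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems*, SIAM J. Discrete Math., 3 (1990), pp. 411–430.

[19] M. J. Wainwright and M. I. Jordan, *Treewidth-Based Conditions for Exactness of the Sherali–Adams and Lasserre Relaxations*, Technical Report 671, Department of Statistics, University of California, Berkeley, 2004.
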